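# Theory on the Computational Limits of Mixture-of-Experts in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) model reduces forgetting in continual learning (CL) when its router can tell tasks apart. The analysis of Li et al. (2025) secures this by planting an identifying signal in the features of every task. We remove the signal, together with all distributional assumptions on the features, and determine exactly what efficient routing can still achieve.

Consider linear regression tasks generated by $N$ unknown ground truths, and $M$ experts of which $k$ serve each task. Let $\Delta$ be the model gap, that is, the average loss of a ground truth over all tasks. With unlimited computation, $N$ experts drive the error to zero. In polynomial time, the best attainable error is $\rho\Delta$, where $\rho$ is an explicit Gaussian quantization constant satisfying
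$$\rho\approx\Bigg(1+\sqrt{\frac{2\ln\binom Mk}{N-1}}\Bigg)^{-2}.$$
A streaming algorithm attains this value at a dimension-free rate, and any improvement is NP-hard for every fixed $N$, $M$ and $k$. For top-1 routing with experts trained to convergence on each task, the optimal average loss on arriving tasks is exactly $2\rho\Delta$. Consequently, efficient top-1 routing needs exponentially many experts in $N$ to guarantee a constant-factor gain over one expert, whereas top-$k$ routing needs only linearly many.

## 1 Introduction

A model trained on a sequence of tasks tends to lose what it learned earlier (McCloskey & Cohen, 1989). MoE offers a structural remedy: a router sends conflicting tasks to different experts, so that their updates do not interfere.

Li et al. (2025) gave the first theory of this remedy, for overparameterized linear regression. They showed that about $N\ln N$ experts suffice for $N$ ground truths under top-1 routing, and that further experts only delay convergence. Each task in their model contains a feature vector that identifies its ground truth, and its remaining features are isotropic Gaussian. They left top-$k$ routing open.

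Single-model CL theory, in contrast, allows arbitrary features (Evron et al., 2022). In that setting nothing announces which tasks belong together, and the router has to work it out. We ask the basic design question for this setting: *how much error can $M$ experts remove when the router must run in polynomial time?*

We make three contributions.

We find *the exact threshold for every $N$, $M$ and $k$*. Algorithm 1 learns a gate whose error tends to $\rho\Delta$ (Theorem 1). No polynomial-time learner with $M$ linear experts does better unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). The lower bound holds even with full replay, constant batch size, nearly orthonormal features, and tasks that $N$ experts could fit perfectly.

We find *the exact threshold for the architecture of Li et al.* There the selected expert is trained until it interpolates the new task, and the router is the only decision maker. The optimal average loss on arriving tasks, which equals their locality loss squared, is $2\rho\Delta$.

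We show *an exponential separation between top-1 and top-$k$ routing*. Performance is governed by the logarithm of the number of routes. For small $\varepsilon$, reaching error $\varepsilon\Delta$ takes $e^{\Theta(N/\varepsilon)}$ experts under top-1 routing. It takes $\Theta(N/\varepsilon)$ experts when $k$ may be chosen freely, and a noisy top-$k$ gate attains this.

## 2 Related work

**Continual learning and MoE.** Evron et al. (2022) analyze forgetting for arbitrary tasks with a common solution. Lin et al. (2023) allow different solutions under Gaussian features. Li et al. (2025), building on Chen et al. (2022), add multiple experts. We adopt their expert update, their stream of tasks from a pool, and their idea of freezing the gate. Boix-Adserà & Rigollet (2025) show that the number of expert subsets governs expressivity. Here it governs efficient learnability, in a setting where $N$ experts are already expressive enough.

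**Mixed linear regression.** Our error is the min-loss studied by Pal et al. (2022), and also the cost of clustering affine subspaces (Eiben et al., 2021). Exact fitting is NP-hard for two components (Yi et al., 2014). Coloring reductions rule out multiplicative approximation by making it hard to decide whether the optimum is zero (see Cho & Oh, 2021). Bubeck et al. (2021) prove hardness for the related problem of online optimization with two actions.

Efficient algorithms are known for Gaussian features (Diakonikolas & Kane, 2025; Cao et al., 2027) and for well-conditioned batches (Jain et al., 2023). George et al. (2022) prove almost sure convergence of a multi-expert Kaczmarz method, without a polynomial global rate. We know of no earlier result that determines the error efficiently attainable with $M$ experts on arbitrary features.

**Techniques.** Our reduction starts from Smooth Label Cover (Khot, 2002). The subspace constraints and the decoding in Lemma 5 follow Guruswami et al. (2012) and Briët et al. (2015). Placing several assignments on copies of one label comes from covering PCPs (Guruswami et al., 2002; Dinur & Kol, 2013). Gaussian rounding with a threshold given by a Gaussian partition problem appears in kernel clustering (Khot & Naor, 2013). The new ingredients are the convex gate loss, the test that matches it exactly, and the two-sided analysis of interpolating experts.

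## 3 Problem setting and MoE model design

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm, and $Q^+$ is the pseudoinverse. Throughout, $N\ge2$. We set $c_N=1$ for $N\ge3$ and $c_2=1/2$.

### 3.1 CL in linear models

**Definition 1.** A *pool* consists of $J$ tasks $(X_j,y_j)$, where $X_j\in\mathbb R^{d\times s}$ has rank $s<d$. It is *realizable* if there are ground truths $w_1,\dots,w_N$ of norm at most 1 such that each task satisfies $X_j^\top w_n=y_j$ for some $n$. In round $t$, a task $j_t$ is drawn independently and uniformly from the pool. The learner sees its data but not $n$.

Let $P_j$ be the orthogonal projection onto the range of $X_j$, and let $p_j$ be the minimum-norm solution of task $j$. The loss is the squared distance to the solution set,
$$\ell_j(w)=\|P_jw-p_j\|^2 .$$
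It equals $\|X_j^\top w-y_j\|^2$ once the task is rewritten with orthonormal columns. Our algorithm does this on arrival. The *model gap* is
$$\Delta=\frac1N\sum_{n=1}^N\mathbb E_j\,\ell_j(w_n).$$
For isotropic Gaussian features and equally likely ground truths, $\Delta=\frac sd\cdot\frac1{N^2}\sum_{n,n'}\|w_n-w_{n'}\|^2$. Up to the factor $s/d$, this is the limiting single-expert error in Li et al. (2025, Proposition 4).

### 3.2 Structure of the MoE model

The experts are the columns of $W\in\mathbb R^{d\times M}$. A *route* averages $k$ of them. The set of routes and its size are
$$\mathcal R=\{\mathbf 1_I/k: I\subseteq[M],\ |I|=k\},\qquad K=\tbinom Mk .$$
Route $\pi$ uses the model $W\pi$.

Start from $W_0=0$. In round $t$ the router chooses $\pi_t$ using the past and the current task, labels included. The selected experts then make the smallest change that fits the task:
$$W_t=W_{t-1}+k\,(p_{j_t}-P_{j_t}W_{t-1}\pi_t)\,\pi_t^\top .\tag{1}$$
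For $k=1$ this is the update of Li et al. We use three performance measures:
$$G(W)=\mathbb E_j\min_{\pi\in\mathcal R}\ell_j(W\pi),\qquad F_t(W)=\frac1t\sum_{\tau\le t}\min_{\pi\in\mathcal R}\ell_{j_\tau}(W\pi),\qquad L_T=\frac1T\sum_{t\le T}\ell_{j_t}(W_{t-1}\pi_t).$$

- $G$ is the *generalization error*.
- $F_t$ is the *forgetting*, since each task has zero loss just after it is trained.
- $L_T$ is the *locality loss*. It is the average loss on arriving tasks, and also the average squared movement of a selected expert.

We also use the time averages $\bar G_T=\frac1T\sum_{t=0}^{T-1}G(W_t)$ and $\bar F_T=\frac1T\sum_{t=1}^{T-1}F_t(W_t)$. Every router satisfies $\mathbb E\bar G_T\le\mathbb EL_T$.

### 3.3 Training of the router with key designs

**Codes.** A *code* is a matrix $V\in\mathbb R^{M\times M}$ together with a rule $\sigma:\mathbb R^M\to\mathcal R$. For $Z\sim\mathcal N(0,I_M)$ and $q=V\sigma(Z)$, set
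$$\alpha=\tfrac1N\,\mathbb E\big(\sqrt{N-1}-\langle Z,q\rangle\big)^2,\qquad \beta=c_N\,\mathbb E\|q\|^2 .$$
In our rounding, $\alpha$ measures the error along the direction that a task needs, and $\beta$ measures the error created in all other directions.

A *random code* is drawn from finitely many codes, independently of $Z$. Its $\alpha$ and $\beta$ also average over this draw, and its *value* is $\max\{\alpha,\beta\}$.

**Definition 2.** For $\theta\in[0,1]$, let $f_\theta(z,q)=\frac{1-\theta}N(\sqrt{N-1}-\langle z,q\rangle)^2+\theta c_N\|q\|^2$. Define
$$\Phi(\theta)=\inf_{V\in\mathbb R^{M\times M}}\mathbb E\min_{\pi\in\mathcal R}f_\theta(Z,V\pi),\qquad \rho=\rho(N,M,k)=\sup_{\theta\in[0,1]}\Phi(\theta).$$

*Key design I: A convex gate loss.* The gate does not try to recover the ground truths. It learns a center $a$ and a covariance $S$ whose ellipsoid covers every task. Its domain is $\mathcal K=\{(a,S):\|a\|\le1,\ S\succeq0,\ \operatorname{tr}S\le1\}$. For a task with $X^\top X=I$, put $r=y-X^\top a$ and $B=X^\top S^{1/2}$, and define
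$$\psi=\max\big\{0,\lambda_{\max}\big(rr^\top-(N-1)BB^\top\big)\big\},\qquad D=\begin{cases}\|r\|^2+\|B\|_F^2,&N\ge3,\\ 2\|B\|_F^2,&N=2.\end{cases}$$
The term $\psi$ penalizes an uncovered task, and $D$ penalizes a large ellipsoid. The gate loss is $\mathcal L=\hat\rho D+\psi/\epsilon$.

*Key design II: Freezing and rounding.* After $T_1$ rounds the gate is frozen and rounded to $M$ random *anchors*. Routing by the anchors then pulls the experts toward models of comparable quality.

> **Algorithm 1.** Input: $T_1$, a parameter $\epsilon\in(0,1]$, and a random code of value at most $\hat\rho\le1$.
>
> 1. Set $(a_1,S_1)=(0,0)$ and $\Lambda=4+2\sqrt s+(N+3)/\epsilon$.
> 2. For $t\le T_1$, use a fixed route. Obtain $(a_{t+1},S_{t+1})$ by a subgradient step of size $1/(\Lambda\sqrt{T_1})$ on $\mathcal L_{j_t}$, projected onto $\mathcal K$.
> 3. Let $(a,S)$ be the average of the first $T_1$ iterates. Draw the code $(V,\sigma)$ and a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times M}$. Set the anchors to $A=a\mathbf 1^\top+S^{1/2}\Gamma V$.
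> 4. For $t>T_1$, draw $\nu_t\sim\mathcal N(0,I_M)$ and compute
> $$x=\big((N-1)BB^\top+\psi I\big)^+r,\qquad h=\sqrt{N-1}\,B^\top x,\qquad Z=\Gamma^\top h+\sqrt{1-\|h\|^2}\,\nu_t .$$
> Use the route $\pi_t=\sigma(Z)$.
>
> In every round, the experts are updated by (1).

The algorithm stores no past tasks. Appendix B shows that $\|h\|\le1$.

## 4 Theoretical results on MoE training

We first identify good codes and estimate $\rho$. Let $\mu=\mathbb E\max_{|I|=k}\sum_{m\in I}Z_m/\sqrt k$.

**Proposition 1.** For every $\delta>0$, some random code has value at most $\rho+\delta$. If $K=1$, then $\rho=(N-1)/N$. If $k\le M/2$, then
$$\frac{N-1}{\big(\sqrt N+\sqrt{(2\ln K+1)/c_N}\big)^2}\ \le\ \rho\ \le\ \bar\rho:=\frac{N-1}{\big(\sqrt{N-1/c_N}+\mu/\sqrt{c_N}\big)^2}.\tag{2}$$
The value $\bar\rho$ is attained by the *top-$k$ code*, in which $V$ is a multiple of the identity and $\sigma$ selects the $k$ largest scores. In particular, $\rho=\Theta\big(N/(N+\ln K)\big)$ for $k\le M/2$, with absolute constants. As $M/k\to\infty$, uniformly in $N\ge3$, both $\rho$ and $\bar\rho$ equal
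$$(1+o(1))\Big(1+\sqrt{2\ln K/(N-1)}\Big)^{-2}.\tag{3}$$

The proof is in Appendix A. With the top-$k$ code, Step 4 is a noisy top-$k$ gate in the style of Shazeer et al. (2017), applied to the task embedding $h$.

The next two results justify Key design I. They are proved in Appendix B.

**Lemma 1.** For every $(a,S)\in\mathcal K$ and every task $j$, Steps 3 and 4 give $\mathbb E\,\ell_j(A\pi)\le(1+\epsilon)\mathcal L_j(a,S)$.

**Proposition 2.** On a realizable pool, a fresh task and its route satisfy
$$\mathbb E\,\ell_j(A\pi)\le\mathcal E:=(1+\epsilon)\big(\hat\rho\Delta+\Lambda/\sqrt{T_1}\big).$$

The experts are not free to move to the anchors, because they must interpolate each task they receive. This costs a factor of two.

**Proposition 3.** On a realizable pool, for $T>T_1$,
$$\mathbb EL_T\le2\mathcal E+11\sqrt{T_1/T}+\frac{2(M+\mathbb E\|V\|_F^2)(1+\ln T)}{kT}.$$

The proof is in Appendix C.

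## 5 Theoretical results on forgetting and generalization

As a benchmark, we record what unlimited computation achieves.

**Proposition 4.** Let $k=1$ and $M\ge N$. A router that knows $J$ and $T$ and uses exhaustive search has $\mathbb EL_T=\mathcal O\big((J\ln(JT)+N)/T\big)$ on every realizable pool.

So neither data nor capacity prevents zero error. Our two main theorems describe what remains possible in polynomial time.

**Theorem 1.** Fix $N,M,k$ and $\delta\in(0,1)$. There are a random code, an $\epsilon$ and a constant $C$ such that the following holds. On every realizable pool, for $T\ge4s$ and $T_1=\lceil\sqrt{sT}\rceil$, Algorithm 1 satisfies
$$\begin{aligned}\mathbb E\,G(A)&\le(\rho+\delta)\Delta+C(s/T)^{1/4},\\ \mathbb E\bar G_T\le\mathbb EL_T&\le(2\rho+\delta)\Delta+C(s/T)^{1/4},\\ \mathbb E\bar F_T&\le(2\rho+\delta)\Delta+C(s/T)^{1/4}+CJ^3/T.\end{aligned}$$
For $N\ge3$ and $k\le M/2$, the top-$k$ code gives the same bounds with $\bar\rho$ in place of $\rho$. In that case $C$ is polynomial in $N,M,1/\delta$, and the time per round is polynomial in these parameters and $d$.

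**Theorem 2.** Fix $N,M,k$ and $\delta\in(0,1)$. There is a constant $T_0$ such that, given a rational pool and a number $\Delta_0$, it is NP-hard to distinguish the following cases.

- **Yes:** the pool is realizable, with $\Delta_0/2\le\Delta\le\Delta_0$.
- **No:** $G(W)\ge(\rho-\delta)\Delta_0$ for every $W\in\mathbb R^{d\times M}$. Moreover, if $k=1$, every router has $\mathbb EL_T\ge(2\rho-\delta)\Delta_0$ for all $T\ge T_0$.

This holds with $s=\mathcal O(1)$, $J=\mathcal O(d)$, $\Delta_0=\Theta(1/d)$, $\|p_j\|^2\le\Delta_0$ and $I\preceq X_j^\top X_j\preceq(1+\delta)I$.

The proofs are in Appendices D and E. The reduction hides the ground truths at coordinates that are NP-hard to locate. A model that misses these coordinates must spread its weight over many others. By the central limit theorem, it then behaves like one of our Gaussian anchors, which is why the two bounds meet.

Call an algorithm *efficient* if it is randomized and runs in time polynomial in the size of the pool and $1/\Delta$. It may be told $\Delta>0$ up to a factor of two.

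**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $N,M,k$.

1. The infimum of the constants $c$ for which an efficient learner guarantees $\mathbb E\,G(W)\le c\Delta$ on all realizable pools is $\rho$.
2. Let $k=1$. Consider routers that take polynomial time per round and guarantee $\mathbb EL_T\le c\Delta$ on all realizable pools, for every given $T$ above some polynomial in the pool size and $1/\Delta$. The infimum of such $c$ is $2\rho$.

The bounds on $G$ also describe forgetting, by the following lemma.

**Lemma 2.** For $\epsilon\in(0,1]$, with probability at least $1-2Je^{-\epsilon^2t/(3J)}$, every $W$ satisfies $(1-\epsilon)G(W)\le F_t(W)\le(1+\epsilon)G(W)$.

### 5.1 Case I: Top-1 routing

With $K=M$, the results give the following insights.

1) *Forgetting.* No number of experts depending only on $N$ lets an efficient router guarantee vanishing forgetting. For fixed $N$, the optimal guarantee decays like $1/\ln M$.

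2) *Generalization error.* One expert achieves $\frac{N-1}N\Delta$. With $M=N\ln N$, the bound (2) gives $\rho=1-\mathcal O(\sqrt{\ln N/N})$. The benefit that Li et al. obtain at this size therefore depends on their feature model.

3) *Expert number.* For fixed $\varepsilon\in(0,1)$ and $N\to\infty$, the smallest $M$ with $\rho\le\varepsilon$ satisfies
$$\ln M=\big(\tfrac12+o(1)\big)\big(\varepsilon^{-1/2}-1\big)^2N .$$

### 5.2 Case II: Top-$k$ routing

1) *Routes replace experts.* By (3), $M$ experts under top-$k$ routing asymptotically match $\binom Mk$ independent experts under top-1 routing. Sharing parameters among routes loses nothing to first order.

2) *Expert number.* For $k=M/2$ we have $\mu\ge\sqrt{M/(2\pi)}$, so $\bar\rho\le2\pi N/M$ when $N\ge3$. Thus $\mathcal O(N/\varepsilon)$ experts reach error $\varepsilon\Delta$. Since $\ln K\le M$, this order is optimal for small $\varepsilon$.

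3) *An example.* Take $N=100$ and the target $\rho\le0.1$. By (2), top-1 routing needs more than $10^{99}$ experts. In contrast, $M=2000$ and $k=200$ suffice, because the expected maximum of ten standard Gaussians exceeds $1.538$.

## 6 Conclusion

We determined the exact worst-case benefit of MoE for continual linear regression under polynomial-time routing. The benefit is governed by the ratio of $\ln\binom Mk$ to the number of ground truths, which gives top-$k$ routing an exponential advantage.

The results have limits. The hardness is worst-case and asymptotic in $d$, with $N$ and $M$ fixed, and it concerns linear experts combined with equal weights. Under update (1), we proved the factor two necessary only for $L_T$ with $k=1$. For the other measures, and for $k>1$, the optimal constant is located only between $\rho$ and $2\rho$. We report no experiments.

# Appendix

## A Proof of Proposition 1

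By definition, $\Phi(\theta)$ is the infimum of $(1-\theta)\alpha+\theta\beta$ over all codes. Hence $\Phi$ is concave, and $\rho$ is at most the value of any random code. Taking $V=0$ gives $\rho\le(N-1)/N$.

**Near-optimal codes.** For each $(V,\theta)$, take the rule that minimizes $f_\theta(z,V\pi)$ over $\pi$. Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the resulting pairs $(\alpha,\beta)$.

Suppose $\mathcal C$ misses the quadrant $(-\infty,\rho+\delta)^2$. A separating line has a nonnegative normal, which we scale to $(1-\theta,\theta)$. Then $(1-\theta)\alpha+\theta\beta\ge\rho+\delta$ on $\mathcal C$, so $\Phi(\theta)\ge\rho+\delta$. This contradicts the definition of $\rho$. So $\mathcal C$ meets the quadrant, and any common point gives the required random code.

If $K=1$, then $q$ is constant and $\alpha=(N-1+\|q\|^2)/N$. Thus $\rho=(N-1)/N$.

**Lower bound.** For $K$ standard Gaussians $Y_i$, however correlated, a union bound gives
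$$\mathbb E\max_i(\max\{Y_i,0\})^2\le\int_0^\infty\min\{1,\tfrac K2e^{-u/2}\}\,du\le2\ln K+1 .$$
Apply this to the variables $\langle Z,V\pi\rangle/\|V\pi\|$ with $V\pi\neq0$. For a random code of value $\hat\rho$, Cauchy–Schwarz yields $\mathbb E\langle Z,q\rangle\le\sqrt{\hat\rho(2\ln K+1)/c_N}$. Jensen's inequality yields $\sqrt{N-1}-\mathbb E\langle Z,q\rangle\le\sqrt{N\hat\rho}$. Add these and let $\hat\rho\downarrow\rho$.

**Upper bound.** Let $V=\lambda\sqrt k\,I$ with $\lambda=\sqrt{N-1}/(\mu+\sqrt{c_NN-1})$, and select the $k$ largest scores. Then $\|q\|=\lambda$ and $\langle Z,q\rangle=\lambda Y$, where $Y$ is a 1-Lipschitz function of $Z$ with mean $\mu$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le1$. Therefore
$$\alpha\le\frac{(\sqrt{N-1}-\lambda\mu)^2+\lambda^2}N=c_N\lambda^2=\beta=\bar\rho .$$

**Asymptotics.** Let $m_n$ be the expected maximum of $n$ independent standard Gaussians. Then $m_2=1/\sqrt\pi$ and $m_n\sim\sqrt{2\ln n}$. Choosing the best score in each of $k$ disjoint groups shows $\mu\ge\sqrt k\,m_{\lfloor M/k\rfloor}$. Also $\ln K\le k\ln(eM/k)$.

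It follows that $\mu=\Omega(\sqrt{\ln K})$ for $k\le M/2$, and that $\mu\ge(1-o(1))\sqrt{2\ln K}$ as $M/k\to\infty$. Substituting in (2) proves both asymptotic claims. ∎

## B Proofs of Lemma 1 and Proposition 2

### B.1 Proof of Lemma 1

Let $Q=(N-1)BB^\top+\psi I$. The definition of $\psi$ gives $rr^\top\preceq Q$. Hence $r$ lies in the range of $Q$, so $Qx=r$ and $(r^\top x)^2\le x^\top Qx=r^\top x$. It follows that
$$\|h\|^2+\psi\|x\|^2=x^\top Qx\le1 .$$
Put $z=\sqrt{N-1}\,Bh$, so that $r=z+\psi x$. Then $\|r-z\|^2\le\psi$. Since $\langle z,\psi x\rangle=\psi\|h\|^2\ge0$, we also have $\|z\|\le\|r\|$.

Extend $h$ to the unit vector $\hat h=(h,\sqrt{1-\|h\|^2})$. Append a zero column to $B$ and the row $\nu_t^\top$ to $\Gamma$, obtaining $\hat B$ and $\hat\Gamma$. Then $Z=\hat\Gamma^\top\hat h$ is standard Gaussian and independent of $(I-\hat h\hat h^\top)\hat\Gamma$. With $q=V\sigma(Z)$,
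$$B\Gamma q=\frac{\langle Z,q\rangle}{\sqrt{N-1}}\,z+\hat B(I-\hat h\hat h^\top)\hat\Gamma q .$$
Given $Z$ and the code, the last term is centered. Its expected squared norm is $\|q\|^2\big(\|B\|_F^2-\|z\|^2/(N-1)\big)$, and the bracket is nonnegative. Thus
$$\mathbb E\|z-B\Gamma q\|^2=\alpha\,\frac{N\|z\|^2}{N-1}+\frac\beta{c_N}\Big(\|B\|_F^2-\frac{\|z\|^2}{N-1}\Big).$$
This is at most $\hat\rho(\|z\|^2+\|B\|_F^2)$ for $N\ge3$, and at most $2\hat\rho\|B\|_F^2$ for $N=2$. In both cases it is at most $\hat\rho D$.

Finally, $\mathbf 1^\top\pi=1$ gives $\ell(A\pi)=\|r-B\Gamma q\|^2$. Hence
$$\mathbb E\,\ell(A\pi)\le(1+\epsilon)\hat\rho D+(1+1/\epsilon)\psi=(1+\epsilon)\mathcal L .\qquad∎$$

### B.2 Proof of Proposition 2

We have $\|B\|_F^2=\operatorname{tr}(X^\top SX)$ and
$$\psi=\max_{\|e\|\le1}\big\{\langle e,r\rangle^2-(N-1)\,e^\top X^\top SXe\big\}.$$
So $D$ and $\psi$ are convex in $(a,S)$. On $\mathcal K$ we have $\|r\|\le2$. Hence $D$ has gradient norm at most $4+2\sqrt s$, and $\psi$ has a subgradient of norm at most $N+3$. Therefore $\mathcal L$ has subgradients of norm at most $\Lambda$.

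Let $a^*$ and $S^*$ be the mean and covariance of the uniform distribution on $w_1,\dots,w_N$. Then $\|a^*\|^2+\operatorname{tr}S^*\le1$. So $(a^*,S^*)$ lies in $\mathcal K$, within distance 1 of the origin.

Consider a task solved by $w_n$, and fix $e$. The numbers $\chi_i=\langle Xe,w_i-a^*\rangle$ sum to zero. Cauchy–Schwarz gives $\chi_n^2\le(N-1)\sum_{i\ne n}\chi_i^2$, which rearranges to
$$\langle e,r\rangle^2=\chi_n^2\le\frac{N-1}N\sum_i\chi_i^2=(N-1)\,e^\top X^\top S^*Xe .$$
Thus $\psi=0$ at $(a^*,S^*)$.

At the same point, $\|r\|^2+\|B\|_F^2=\frac1N\sum_i\ell(w_i)$. If $N=2$, then also $\|r\|^2=\|B\|_F^2$. In both cases, $\mathbb E_j\mathcal L_j(a^*,S^*)=\hat\rho\Delta$.

With our step size, projected subgradient descent has regret at most $\Lambda\sqrt{T_1}$ against any point of $\mathcal K$ within distance 1 of its start (Zinkevich, 2003). The iterate $(a_t,S_t)$ is independent of $j_t$. By convexity, the averaged gate satisfies $\mathbb E\,\mathcal L_j(a,S)\le\hat\rho\Delta+\Lambda/\sqrt{T_1}$. Lemma 1 completes the proof. ∎

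## C Proof of Proposition 3

Put $u_t=W_t/\sqrt k$, regarded as a vector with the Frobenius inner product. In round $t$, define
$$\tilde P_tu=kP_{j_t}u\,\pi_t\pi_t^\top,\qquad \tilde p_t=\sqrt k\,p_{j_t}\pi_t^\top .$$
Since $\|\pi_t\|^2=1/k$, the map $\tilde P_t$ is an orthogonal projection. Its range contains $\tilde p_t$, and $\|\tilde p_t\|=\|p_{j_t}\|$.

Update (1) becomes $u_t=(I-\tilde P_t)u_{t-1}+\tilde p_t$, and the loss in round $t$ is $\|\tilde P_tu_{t-1}-\tilde p_t\|^2$. By orthogonality,
$$\|u_t\|^2=\|u_{t-1}\|^2-\|\tilde P_tu_{t-1}\|^2+\|\tilde p_t\|^2 .\tag{4}$$
Summing (4) and using $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$ gives, for every router,
$$\|u_t\|^2\le t\max_j\|p_j\|^2,\qquad L_t\le4\max_j\|p_j\|^2 .\tag{5}$$

We need a dimension-free bound for Kaczmarz iterations on an inconsistent system. Needell (2010) gives the classical bound, which depends on a condition number.

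**Lemma 3.** Let $(P_t,p_t)$ be i.i.d., where $P_t$ is an orthogonal projection, $P_tp_t=p_t$ and $\|p_t\|\le1$. Let $u_t=(I-P_t)u_{t-1}+p_t$ with $u_0$ fixed, and let $\mathcal Q(u)=\mathbb E\|P_1u-p_1\|^2$. Then for every vector $g$ and every $n\ge1$,
$$\sum_{t=0}^{n-1}\mathbb E\,\mathcal Q(u_t)\le2n\mathcal Q(g)+\|u_0\|^2+4\sqrt n\,\|u_0\|+2+2\|g\|^2(1+\ln n).$$

*Proof.* Write $H=\mathbb EP_1$, $b=\mathbb Ep_1$ and $c=\mathbb E\|p_1\|^2$, so that $\mathcal Q(u)=u^\top Hu-2b^\top u+c$. By (4), $\sum_{t<n}\mathbb E\,u_t^\top Hu_t\le nc+\|u_0\|^2$. Therefore
$$\sum_{t<n}\mathbb E\,\mathcal Q(u_t)\le\|u_0\|^2+2\sum_{t<n}\big(c-b^\top\mathbb Eu_t\big),$$
where $\mathbb Eu_t=(I-H)^tu_0+\sum_{i<t}(I-H)^ib$.

For $x\in[0,1]$ we have $(1-x)^t\le1/(1+tx)$. For $t\ge1$, this implies $\sum_{i<t}(1-x)^i\ge1/(x+1/t)$. Consequently
$$b^\top\sum_{i<t}(I-H)^ib\ge b^\top(H+I/t)^{-1}b\ge2b^\top g-g^\top Hg-\|g\|^2/t=c-\mathcal Q(g)-\|g\|^2/t .$$
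Next, $|b^\top v|=|\mathbb E\langle p_1,P_1v\rangle|\le\sqrt{v^\top Hv}$ for every $v$, and $x(1-x)^{2t}\le1/(t+1)$. Hence $|b^\top(I-H)^tu_0|\le\|u_0\|/\sqrt{t+1}$.

So for $t\ge1$ the summand is at most $\mathcal Q(g)+\|g\|^2/t+\|u_0\|/\sqrt{t+1}$. For $t=0$ it is at most $1+\|u_0\|$. Summing proves the lemma. ∎

By (5), the first $T_1$ rounds cost at most $4T_1$, and $\|u_{T_1}\|^2\le T_1$. Condition on these rounds, the code and $\Gamma$. The later pairs $(\tilde P_t,\tilde p_t)$ are then i.i.d.

Apply Lemma 3 with $n=T-T_1$ and $g=A/\sqrt k$. Proposition 2 gives $\mathbb E\,\mathcal Q(g)\le\mathcal E$, and a direct computation gives $\mathbb E\|g\|^2\le(M+\mathbb E\|V\|_F^2)/k$. After division by $T$, the remaining terms total $(5T_1+2)/T+4\sqrt{T_1/T}\le11\sqrt{T_1/T}$. ∎

## D Proofs of Proposition 4, Lemma 2 and Theorem 1

**Proof of Proposition 4.** Use expert 1 for the first $T_1=\lceil J\ln(JT)\rceil$ rounds. With probability at least $1-1/T$, every task has appeared by then.

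By exhaustive search over partitions, find $N$ vectors of norm at most 1 that together solve all the tasks seen. Assign them to distinct experts. From then on, route each task to an expert whose vector solves it.

Each later update reduces the squared distance from that expert to its vector by exactly the loss of the round. So these losses total at most $2T_1+2N$. The first phase and the failure event are bounded by (5). ∎

**Proof of Lemma 2.** By Chernoff's inequality and a union bound, with the stated probability each task appears between $(1-\epsilon)t/J$ and $(1+\epsilon)t/J$ times. On that event the claim holds term by term. ∎

**Proof of Theorem 1.** Choose $\epsilon\le1/N$ with $2(1+\epsilon)^2(\rho+\epsilon)\le2\rho+\delta$. By Proposition 1, take a random code of value at most $\hat\rho=\rho+\epsilon\le1$.

Our choice of $T_1$ makes both $\Lambda/\sqrt{T_1}$ and $\sqrt{T_1/T}$ of order $(s/T)^{1/4}$. Propositions 2 and 3 then give the first two bounds.

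For forgetting, (5) gives $\ell_j(W_t\pi)\le2(t+1)$. Lemma 2 therefore yields
$$\mathbb E\bar F_T\le(1+\epsilon)\,\mathbb E\bar G_T+\frac1T\sum_{t\ge1}4(t+1)Je^{-\epsilon^2t/(3J)}\le(1+\epsilon)\,\mathbb EL_T+\mathcal O\Big(\frac{J^3}{\epsilon^4T}\Big).$$

For the top-$k$ code with $N\ge3$, take $\hat\rho=\bar\rho\le1$ and $\epsilon=\delta/6$. Here $\|V\|_F^2\le kM$, and evaluating $\sigma$ only requires sorting. All constants and running times are therefore polynomial. ∎

## E Proof of Theorem 2

We reduce from the following problem. An instance of *Smooth Label Cover* consists of a regular graph $(\mathcal V,E)$ and maps $\chi_{eu},\chi_{ev}:[L]\to[L']$ for each edge $e=uv$. A labeling $i:\mathcal V\to[L]$ satisfies $e$ if $\chi_{eu}(i(u))=\chi_{ev}(i(v))$.

**Theorem 3** (Guruswami et al., 2012; in the form of Briët et al., 2015, Theorem 2.1). For all $\zeta,\gamma>0$ there are constants $L,L'$, and a constant $t_0$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish instances where some labeling satisfies every edge (Yes) from instances where every labeling satisfies less than a $\zeta$ fraction of the edges (No). The instances have three further properties.

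- For every vertex $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\chi_{ev}(i)=\chi_{ev}(i')$.
- Every fiber of every map $\chi_{ev}$ has at most $t_0$ elements.
- Any set containing a fraction $\epsilon$ of the vertices spans at least $\epsilon^2|E|/2$ edges.

### E.1 The local test

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors with coordinate sum zero. Let $\mathcal H_0$ be the range of $\Pi$ if $N\ge3$, and let $\mathcal H_0=\mathbb R^2$ if $N=2$. Write $m_0=\dim\mathcal H_0$. We use the following objects:

- $b_n$, the orthogonal projection of the basis vector $e_n$ onto $\mathcal H_0$;
- $Q_n$, the orthogonal projection onto $\mathcal H_0\cap b_n^\perp$;
- $\xi_n=\frac N{N-1}\Pi e_n$ and $\omega=N/(m_0-1)$.

On $\mathcal H_0$ we have $\sum_nb_nb_n^\top=I$ and $\|b_n\|^2=m_0/N$. For uniform $n\in[N]$, it follows that
$$\mathbb E\xi_n=0,\qquad \mathbb E\,\xi_n\xi_n^\top=\frac{N}{(N-1)^2}\Pi,\qquad \omega\,\mathbb EQ_n=\frac N{m_0}I\ \text{ on }\mathcal H_0 .\tag{6}$$

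Fix $\theta\in(0,1)$. For $g=(g_1,\dots,g_L)\in\mathcal H_0^L$ and $\mathbf n\in[N]^L$, define
$$\varphi_{\mathbf n}(g)=(1-\theta)\frac{N-1}N\Big(1-\sum_i\langle\xi_{n_i},g_i\rangle\Big)^2+\theta\omega\sum_i\|Q_{n_i}g_i\|^2 .$$
Let $g^{i,n}$ have $b_n$ in position $i$ and zeros elsewhere. The inner product $\langle\xi_{n'},b_n\rangle$ equals $1$ if $n=n'$, and $-1/(N-1)$ otherwise. Also $\sum_n\|Q_{n'}b_n\|^2=m_0-1$. Hence, for every $\mathbf n$ and $i$,
$$\varphi_{\mathbf n}(g^{i,n_i})=0,\qquad \frac1N\sum_{n=1}^N\varphi_{\mathbf n}(g^{i,n})=(1-\theta)+\theta=1 .\tag{7}$$

Call $g$ *$\tau$-flat* if $\max_i\|g_i\|\le\tau\|g\|$. The zero vector is flat.

**Lemma 4.** For every $\epsilon>0$ there is $\tau\in(0,1]$, independent of $L$, with the following property. If $g:\mathbb R^M\to\mathcal H_0^L$ is linear and $g(\pi)$ is $\tau$-flat for every $\pi\in\mathcal R$, then for uniform $\mathbf n$,
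$$\mathbb E\min\Big\{1/\tau,\ \min_{\pi\in\mathcal R}\varphi_{\mathbf n}(g(\pi))\Big\}\ge\Phi(\theta)-\epsilon .$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\tau\to0$. For $x\in\mathbb R^M$, define
$$Y(x)=\sqrt{N-1}\sum_i\langle\xi_{n_i},g_i(x)\rangle,\qquad U(x)=\omega\sum_i\|Q_{n_i}g_i(x)\|^2 .$$
Then $\varphi_{\mathbf n}(g(\pi))=\frac{1-\theta}N(\sqrt{N-1}-Y(\pi))^2+\theta U(\pi)$.

By (6), $Y$ is centered and
$$\operatorname{Var}Y(x)=\frac N{N-1}\sum_i\|\Pi g_i(x)\|^2,\qquad \mathbb EU(x)=\frac N{m_0}\|g(x)\|^2\ge c_N\operatorname{Var}Y(x).$$
The last inequality is an equality for $N\ge3$, and for $N=2$ it follows from $\|\Pi g_i\|\le\|g_i\|$. Independence and flatness give $\operatorname{Var}U(\pi)\le\omega^2\tau^2\|g(\pi)\|^4$.

Pass to a subsequence along which $\|g(\pi)\|$ stays bounded for $\pi$ in some set $\mathcal R_0\subseteq\mathcal R$ and tends to infinity for all other routes. By Chebyshev's inequality, $U(\pi)\to\infty$ in probability outside $\mathcal R_0$. On $\mathcal R_0$, it gives $U(\pi)-\mathbb EU(\pi)\to0$ in probability.

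Along a further subsequence, the quadratic form $x\mapsto\operatorname{Var}Y(x)$ converges on the span of $\mathcal R_0$. Its limit is positive semidefinite, so it equals $\|Vx\|^2$ for some $V\in\mathbb R^{M\times M}$.

For $\pi\in\mathcal R_0$, the variable $Y(\pi)$ is a sum of independent centered terms of size $\mathcal O(\tau)$. By Lindeberg's theorem, $(Y(\pi))_{\pi\in\mathcal R_0}$ converges jointly in law to $(\langle Z,V\pi\rangle)_{\pi\in\mathcal R_0}$. So for each fixed $\kappa$, the lower limit of the expectation in the lemma is at least
$$\mathbb E\min\Big\{\kappa,\ \min_{\pi\in\mathcal R_0}f_\theta(Z,V\pi)\Big\},$$
where an empty minimum is $+\infty$. As $\kappa\to\infty$, this tends to a value at least $\Phi(\theta)$, which is a contradiction. ∎

### E.2 The consistency subspace

Let $\mathcal H$ consist of the vectors $g=(g_v)_{v\in\mathcal V}$ with $g_v\in\mathcal H_0^L$ such that, for every edge $e=uv$ and every $i'\in[L']$,
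$$\sum_{i\in\chi_{eu}^{-1}(i')}g_{u,i}=\sum_{i\in\chi_{ev}^{-1}(i')}g_{v,i}.\tag{8}$$

**Lemma 5.** For all $\tau,\epsilon'\in(0,1]$, one can choose $\zeta$ and $\gamma$ so that the following holds in the No case. For every $g\in\mathcal H$, the block $g_v$ is $\tau$-flat at all but an $\epsilon'$ fraction of the vertices.

*Proof.* Set $\zeta=\epsilon'^2\tau^4/64$, which determines $t_0$. Then set $n_0=16t_0^2/\tau^2$ and $\gamma=\epsilon'^2/(4n_0^2)$.

Suppose more than an $\epsilon'$ fraction of the blocks are not flat. At each such vertex, define
$$\mathcal A_v=\{i:\|g_{v,i}\|\ge\tfrac\tau2\|g_v\|\},\qquad \mathcal B_v=\{i:\|g_{v,i}\|\ge\tfrac\tau{4t_0}\|g_v\|\}.$$
Then $\emptyset\ne\mathcal A_v\subseteq\mathcal B_v$, with $|\mathcal A_v|\le4/\tau^2$ and $|\mathcal B_v|\le n_0$.

These vertices span at least $\epsilon'^2|E|/2$ edges. By the first property in Theorem 3, at most $\gamma n_0^2|E|$ of these edges have an endpoint $v$ whose map is not injective on $\mathcal B_v$. After discarding them, at least $\epsilon'^2|E|/4$ edges remain.

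Take a remaining edge $uv$, with $\|g_u\|\ge\|g_v\|$. Choose $i$ with $\|g_{u,i}\|>\tau\|g_u\|$, and let $i'=\chi_{eu}(i)$. The other labels in this fiber lie outside $\mathcal B_u$. So the left side of (8) has norm greater than $\frac34\tau\|g_u\|$.

On the right side, the labels outside $\mathcal B_v$ contribute at most $\frac14\tau\|g_v\|$, and at most one label lies in $\mathcal B_v$. That label must therefore exist, and its vector has norm greater than $\frac12\tau\|g_u\|\ge\frac12\tau\|g_v\|$. So it belongs to $\mathcal A_v$.

Now label each non-flat vertex uniformly from $\mathcal A_v$, and the other vertices arbitrarily. Each remaining edge is satisfied with probability at least $\tau^4/16$. The expected fraction of satisfied edges is at least $\zeta$, which contradicts the No case. ∎

### E.3 The pool

We choose constants in the following order.

1. Set $\epsilon=\delta/20$.
2. Using the concavity of $\Phi$, choose a rational $\theta\in(0,1)$ with $\Phi(\theta)\ge\rho-\epsilon$.
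3. Take $\tau$ from Lemma 4, and put $\kappa=1/\tau$.
4. Take $\zeta,\gamma$ from Lemma 5, with $\epsilon'=\epsilon/K$.
5. Choose a positive rational $\eta\le\epsilon^2/\kappa$.

The orthogonal projection $\Pi_{\mathcal H}$ of $\mathbb R^{|\mathcal V|LN}$ onto $\mathcal H$ is rational and computable in polynomial time. For a rational $\lambda>0$, write
$$\varphi_{\mathbf n}\big((\lambda\Pi_{\mathcal H}g)_v\big)=\|C_{v,\mathbf n}\,g-y\|^2 .$$
Here $C_{v,\mathbf n}$ and $y$ can be taken rational, with a constant number of rows. Indeed, a weight $a/b$ on a square is realized by $ab$ copies of its row, each divided by $b$. Note that $\|y\|^2=\varphi_{\mathbf n}(0)\le1$.

Choose the constant $\lambda$ small enough that $\|C_{v,\mathbf n}\|^2\le\eta$. Pad with zero rows until the number of rows $s$ is at least $K/\eta^3$.

A model is a pair $w=(g,h)\in\mathbb R^{|\mathcal V|LN}\times\mathbb R^s$. For every vertex $v$, every $\mathbf n\in[N]^L$ and every signed permutation matrix $O$ of order $s$, the pool contains the task
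$$C_{v,\mathbf n}\,g+Oh=y .$$
Thus $s=\mathcal O(1)$, $d=\Theta(|\mathcal V|)$ and $J=\mathcal O(d)$. Dropping subscripts, $X^\top X=I+CC^\top$ lies between $I$ and $(1+\eta)I$. Hence $\|p_j\|^2\le1$ and
$$\frac{\|Cg+Oh-y\|^2}{1+\eta}\le\ell(w)\le\|Cg+Oh-y\|^2 .\tag{9}$$
We analyze this pool with $\Delta_0=1$ and rescale at the end.

### E.4 Completeness

Suppose the labeling $i(\cdot)$ satisfies every edge. Define $g^n$ by $g^n_v=g^{i(v),n}$. It satisfies (8), so $g^n\in\mathcal H$. Put $w_n=(g^n/\lambda,0)$, which has norm at most $\sqrt{|\mathcal V|}/\lambda$.

By (7), the task $(v,\mathbf n,O)$ is solved by $w_n$ for $n=n_{i(v)}$. By (7) and (9), $1/(1+\eta)\le\Delta\le1$.

### E.5 Soundness for the generalization error

Assume the No case, and fix any $W$. Write $W\pi=(g(\pi),h(\pi))$. For a random task, set
$$r(\pi)=Cg(\pi)-y,\qquad m(W)=\min\Big\{\kappa,\ \min_\pi\|r(\pi)\|^2\Big\}.$$
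Apply Lemma 5 to each of the $K$ vectors $\lambda\Pi_{\mathcal H}g(\pi)$. At a fraction at least $1-\epsilon$ of the vertices, all $K$ blocks are flat. Lemma 4 then gives
$$\mathbb E\,m(W)\ge(1-\epsilon)(\rho-2\epsilon)\ge\rho-3\epsilon .\tag{10}$$

A random signed permutation satisfies $\mathbb E\langle r,Oh\rangle^2=\|r\|^2\|h\|^2/s$. Call the task *good for $W$* if
$$|\langle r(\pi),Oh(\pi)\rangle|\le\eta\,\|r(\pi)\|\,\|h(\pi)\|\quad\text{for every }\pi\in\mathcal R .$$
Given $(v,\mathbf n)$, Markov's inequality shows that this fails with probability at most $K/(s\eta^2)\le\eta$. For a good task, (9) gives
$$\ell(W\pi)\ge(1-2\eta)\big(\|r(\pi)\|^2+\|h(\pi)\|^2\big)\quad\text{for every }\pi .\tag{11}$$
Consequently, $G(W)\ge(1-2\eta)(1-\eta)\,\mathbb E\,m(W)\ge\rho-\delta$.

### E.6 Soundness for the locality loss

Let $k=1$, and fix any router. The idea is that an expert which fits a task stores the residual in its $h$ block, and pays for it again the next time it is used. Let $h_t^{(m)}$ be the $h$ block of expert $m$ after round $t$, and define
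$$\Psi_t=\sum_{m=1}^M\min\{\kappa,\|h_t^{(m)}\|^2\}\in[0,M\kappa].$$

Suppose that in round $t$ the selected expert moves from $(g,h)$ to $(g',h')$. Let $\ell$ be the loss of the round, and let $r=Cg-y$. Since $\|g'-g\|^2\le\ell$ and $Cg'+Oh'=y$,
$$\|h'\|=\|Cg'-y\|\ge\|r\|-\sqrt{\eta\ell}.$$

First assume that the task is good for $W_{t-1}$. Since $\eta\le1/4$, (11) gives
$$\|r\|^2+\|h\|^2\le(1+2\sqrt\eta)\,\ell\le2\ell .$$
Hence $\|h'\|^2\ge\|r\|^2-3\sqrt\eta\,\ell$, and so
$$\Psi_t-\Psi_{t-1}\ge m(W_{t-1})-3\sqrt\eta\,\ell-\|h\|^2 .$$
Combining the last two displays, we obtain
$$(1+5\sqrt\eta)\,\ell+\Psi_t-\Psi_{t-1}\ge\|r\|^2+m(W_{t-1})\ge2m(W_{t-1}).$$
If the task is not good, the left side is still at least $-\kappa$, which is at least $2m(W_{t-1})-3\kappa$.

The matrix $W_{t-1}$ is independent of task $j_t$, and goodness does not depend on the router's current choice. Taking expectations, using (10) and summing over $t$ gives
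$$(1+5\sqrt\eta)\,\mathbb EL_T\ge2(\rho-3\epsilon)-3\kappa\eta-M\kappa/T .$$
For $T\ge T_0:=M\kappa/\epsilon$, the right side is at least $2\rho-10\epsilon$. Since $\sqrt\eta\le\epsilon$, we conclude that $\mathbb EL_T\ge2\rho-20\epsilon=2\rho-\delta$.

Finally, divide all labels $y$ by $R=\lceil\sqrt{|\mathcal V|}/\lambda\rceil$. The ground truths then have norm at most 1, and all losses are multiplied by $\Delta_0=R^{-2}=\Theta(1/d)$. This proves Theorem 2. ∎

## F Proof of Corollary 1

**Upper bounds.** Apply Theorem 1 with $T\ge\max\{4s,\ s(C/(\delta\Delta))^4\}$. For part 1, output the anchors $A$.

Finite precision suffices. Inverse-polynomial errors in the subgradient steps, the Gaussian samples and the matrix square root change Proposition 2 by an inverse-polynomial amount. Since $K$ is fixed, Step 4 may then be replaced by the route that minimizes $\ell_j(A\pi)$ for the rounded anchors. This is an exact rational computation. It can only lower $\mathbb E\,\ell_j(A\pi)$, and the proof of Proposition 3 applies to it unchanged.

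**Lower bounds.** Run the given algorithm on the pools of Theorem 2, stopping it if it exceeds its time bound for Yes instances.

For part 1, suppose $c<\rho$, and take $\delta=(\rho-c)/2$. On a Yes instance, Markov's inequality gives $G(W)<(\rho-\delta)\Delta_0$ with positive constant probability. On a No instance, this never happens. Since $G$ can be evaluated in polynomial time, repeated runs decide the instance.

For part 2, suppose $c<2\rho$, and take $\delta=(2\rho-c)/2$. Simulate the router for a polynomial number $T\ge T_0$ of rounds, using a default route whenever it times out. The iterates of (1) have polynomial bit length. The value $\mathbb EL_T$ differs between the two cases by at least $\delta\Delta_0$, while $0\le L_T\le4\Delta_0$ by (5). A constant number of simulations therefore separates the cases with probability at least $2/3$.

Either conclusion implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
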